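# Deciding Whether a Transformer of Any Depth Is Overwhelmed

Claude

*Autonomous unpublished manuscript*

## Abstract

A string $s$ *overwhelms* a transformer if the predicted token does not depend on a free string inserted after $s$. Stambler, Nezhadi and Coudron gave a sufficient test for this property in one-layer models, running in time $\widetilde O(n_{fix}^2+n_{free}^3)$. We give a deterministic algorithm for models with any number of layers and heads, including RoPE, layer normalization and MLPs. It computes the worst-case output margin to any accuracy $\varepsilon$, and so proves or refutes overwhelming whenever that margin is nonzero. For a fixed architecture with bounded weights and head dimension $d$, and a vocabulary of size $V$, it runs in time
$$\widetilde O\big((n_{fix}+n_{free})V\big)\cdot 2^{O(\kappa(\varepsilon))},\qquad \kappa(\varepsilon)=\frac{\log^{d+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^{d}}.$$
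Under the Exponential Time Hypothesis, the exponent $\kappa(\varepsilon)$ is optimal up to a constant factor at every depth of two or more. We also treat free strings that range over the permutations of a given string.

## 1 Introduction

A guarantee about a trained transformer has to cover exponentially many prompts. Efficient verifiers do this by over-approximating the possible outputs, so a failed verification may reflect either the model or the approximation. We ask:

*Can the true worst case of a multi-layer transformer be computed without searching through the prompts?*

We study this question for the following property.

**Definition 1.1 (Overwhelming [1]).** Let $s$ be a string of length $n_{fix}$, let $q$ be a query token, and let $n_{free}\ge0$. A model $\mathcal M$ is *overwhelmed* by $s$ if greedy decoding gives the same next token on all inputs $s+t+q$ with $|t|\le n_{free}$.

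The main theorem of Stambler, Nezhadi and Coudron [1] gives a test for one-layer models that answers "Overwhelmed" or "Inconclusive". The test cannot refute overwhelming, and it need not succeed on overwhelmed instances. They leave tighter bounds and multi-layer models as open problems.

We compute the *worst-case margin*, the smallest lead that the best candidate token keeps over all free strings. Its sign decides overwhelming. First we approximate the transformer by a machine whose number of states does not depend on the context length. Then we find the reachable states of that machine exactly.

Write $n=n_{fix}+n_{free}+1$. The *shape* of a model consists of its architecture and a bound on its weights. It does not include the vocabulary size $V$.

**Theorem 1.2 (Formally stated in Theorem 4.1).** For every shape, of any depth, the worst-case margin can be computed to within $\varepsilon$ in time $\widetilde O(nV)\,2^{O(\kappa(\varepsilon))}$.

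This removes the one-layer restriction of [1] and makes the test complete except at margin zero. At fixed shape and accuracy, it also reduces the dependence on length from cubic to near-linear. The dependence on $1/\varepsilon$ is quasi-polynomial, and our second result shows that this is the right dependence.

**Theorem 1.3 (Formally stated in Theorem 6.1).** Assume the Exponential Time Hypothesis (ETH). For every depth $L\ge2$ and every even head dimension $d$, there is a shape for which the margin cannot be computed to within $\varepsilon$ in time $(nV)^{O(1)}2^{o(\kappa(\varepsilon))}$.

At depth one, the dependence on $1/\varepsilon$ is polynomial (Proposition 4.7). We also extend the second theorem of [1], which concerns sensitivity to token order.

**Theorem 1.4 (Formally stated in Theorem 5.1).** For a fixed vocabulary size, Theorem 1.2 also holds when $t$ ranges over the permutations of a given string.

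The restriction on the vocabulary cannot be dropped unless NP has quasi-polynomial algorithms (Proposition 6.2).

These are complexity results. The hidden constants grow rapidly with the shape, so the general algorithm is not practical at the head dimensions of deployed models, and we report no experiments.

Sections 2 and 3 define the model and the margin. Section 4 gives the algorithm, Section 5 treats permutations, and Section 6 gives the lower bounds. The longer proofs are in the appendices.

### Related Work

The closest algorithmic result is due to Ataei [2], who computes the exact worst case of a linear functional of *one attention head*, for a fixed query or for listed token substitutions. This settles the unrestricted one-layer, one-head case. Rezazadeh and Gholami Davoodi [3] optimize one softmax row exactly over a box of scores. Such bounds lose their exactness when they are added across heads or propagated through layers, as in [4]. To our knowledge, no earlier verifier for general multi-layer softmax models reaches arbitrary accuracy in time polynomial in $n_{free}$, even at fixed shape.

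Feng and Stiller [5] give upper bounds for restricted attention models. They also show that certifying the avoidance of an output is coNP-complete even with an inverse-polynomial logit margin, and they give ETH lower bounds. Yu et al. [6] prove that finding prompts is NP-hard. Our lower bound addresses a different question: the cost of accuracy when depth, width and weight bound are all constant.

Several of our ingredients are known. Running sums of attention features appear in [7], and polynomial approximation of attention in [8]. See [9] for the space needed to summarize a key–value cache. Length-independent Lipschitz bounds for attention are studied in [10], and the small influence of a single token in [11, 12]. Rounding the states of a dynamic program goes back to Ibarra and Kim [13], and Mittal and Schulz [14] give approximation schemes for sums of ratios. Exponents of the form $\kappa$ are familiar from the metric entropy of entire functions [15].

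Our contributions are a search over all strings whose error accumulates independently of the length, and the matching lower bound.

## 2 Model

We stack $L$ copies of the parallel block used in [1]. There are $H$ heads of even dimension $d$, and $d_{emb}=Hd$. Vectors are rows, $\|\cdot\|$ is the maximum norm, and logarithms are natural.

Layer normalization is
$$\mathrm{LN}(x)=\gamma\odot\frac{x-\mathrm{mean}(x)\mathbf 1}{\sqrt{\mathrm{Var}(x)+\epsilon_0}}+\beta,\qquad \epsilon_0>0.$$
Each MLP has one ReLU layer of width $d_{mlp}$. The RoPE matrix $\Theta_i$ rotates the $j$-th pair of coordinates by the angle $i\theta_j$. The frequencies $\theta_j$ are any fixed polynomial-time computable reals, such as the usual ones.

**Definition 2.1 ($L$-layer transformer).** On input $a_1\dots a_m$, let $x_i^0=E[a_i]$ be the token embeddings. In layer $\ell$, put $y_i=\mathrm{LN}_\ell(x_i^{\ell-1})$. Each head, with its own weights, computes
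$$u_i=\frac{y_iW_Q\Theta_i}{\sqrt d},\quad k_i=y_iW_K\Theta_i,\quad v_i=y_iW_V,\quad \mathrm{AttnH}(i)=\frac{\sum_{j\le i}e^{\langle u_i,k_j\rangle}v_j}{\sum_{j\le i}e^{\langle u_i,k_j\rangle}}.$$
The layer outputs
$$x_i^\ell=x_i^{\ell-1}+\mathrm{MLP}_\ell(y_i)+[\mathrm{AttnH}_1(i);\dots;\mathrm{AttnH}_H(i)].$$
The logits are $\mathcal M(a_1\dots a_m)=x_m^LU\in\mathbb R^V$, where $U$ is the unembedding matrix and $V\ge2$.

The *shape* consists of $L,H,d,d_{mlp}$, the rational $\epsilon_0$, the frequencies, and a bound $B$ on the absolute value of every weight, including the entries of $E$ and $U$.

Unless stated otherwise, the constants $C$ and $c$ and those in $O(\cdot)$ depend only on the shape. Weights are given in binary, time is measured in bit operations, and $\widetilde O$ hides powers of $\log(nV)$. We always take $0<\varepsilon\le1/16$.

## 3 Worst-Case Margin

**Definition 3.1.** The *worst-case margin* and the *worst-case deviation* of a finite set $\mathcal Y\subset\mathbb R^V$ are
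$$\mathrm{mar}(\mathcal Y)=\max_{o\in[V]}\ \min_{y\in\mathcal Y}\Big(y_o-\max_{a\ne o}y_a\Big),\qquad \mathcal W(\mathcal Y)=\max_{y,y'\in\mathcal Y}\|y-y'\|.$$

Both take $O(V|\mathcal Y|)$ arithmetic operations to compute. Both change by at most $2\delta$ when $\mathcal Y$ is replaced by a set within Hausdorff distance $\delta$.

From now on let
$$\mathcal Y=\{\mathcal M(s+t+q):|t|\le n_{free}\}.$$
If $\mathrm{mar}(\mathcal Y)>0$, one token wins on every input and the model is overwhelmed. If $\mathrm{mar}(\mathcal Y)<0$, every token strictly loses on some input and the model is not overwhelmed. At margin zero the answer can depend on tie-breaking.

The criterion of [1] is $\mathcal W<\mathrm{PTP}/2$, where PTP is the gap between the two largest logits on one input. Since $\mathrm{mar}\ge\mathrm{PTP}-2\mathcal W$, it implies a positive margin. The converse fails even when $\mathcal W$ is known exactly, as $\mathcal Y=\{(1,0),(10,0)\}$ shows.

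## 4 Proving and Refuting Overwhelming

### 4.1 Algorithm for Computing the Margin

**Theorem 4.1.** Fix a shape. Given $\mathcal M,s,q,n_{free}$ and $\varepsilon$, Algorithm 1 computes a set $\widetilde{\mathcal Y}$ within Hausdorff distance $\varepsilon/2$ of $\mathcal Y$ in time
$$\widetilde O(nV)\cdot2^{O(\kappa(\varepsilon))}.$$
It therefore computes $\mathrm{mar}(\mathcal Y)$ and $\mathcal W(\mathcal Y)$ to within $\varepsilon$. Its verdicts are correct, and it returns one whenever $|\mathrm{mar}(\mathcal Y)|>2\varepsilon$.

Halving $\varepsilon$ until a verdict appears gives the following.

**Corollary 4.2.** Every instance with nonzero margin is decided within the time bound of Theorem 4.1, with $\varepsilon=\min\{|\mathrm{mar}(\mathcal Y)|,1/16\}$.

The algorithm explores a *rounded machine*, defined in Section 4.2. This machine reads its input in blocks $I_b=(n_b,n_{b+1}]$. It keeps its state fixed during a block and combines the contributions of the block's tokens along a binary tree.

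> **Algorithm 1.**
>
> 1. Let $A_i=\{s_i\}$ for $i\le n_{fix}$ and $A_i=[V]$ otherwise. Set $\mathcal S_0=\{0\}$.
> 2. For $b=0,1,\dots$ with $n_{b+1}<n$, and for each $S\in\mathcal S_b$:
>    - At each leaf $i\in I_b$, list the values given by the tokens of $A_i$ in state $S$.
>    - At each internal node, list the rounded averages of all pairs of values of its two children, removing duplicates.
>    - For each value at the root, put the next state (3) into $\mathcal S_{b+1}$.
> 3. For each $i\in(n_{fix},n]$, with $i\in I_b$, and each $S\in\mathcal S_b$, put into $\widetilde{\mathcal Y}$ the machine's output for token $q$ at position $i$ in state $S$.
> 4. Return $\widetilde{\mathcal Y}$. Give the verdict "Overwhelmed" if $\mathrm{mar}(\widetilde{\mathcal Y})>\varepsilon$, and "Not overwhelmed" if $\mathrm{mar}(\widetilde{\mathcal Y})<-\varepsilon$.

One run covers all lengths $|t|\le n_{free}$. After a negative verdict, back-pointers give a string on which any specified token loses. The proof works for arbitrary nonempty lists $A_i$, so free tokens may also precede or interrupt the fixed ones.

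### 4.2 Proof of Theorem 4.1

The lemmas of this section are proved in Appendix A.

#### Replacing the Cache by Moments

A layer depends on earlier positions almost entirely through the low-degree moments of their keys. We need this in a form whose Lipschitz constants do not grow with the degree.

**Lemma 4.3 (Moment form).** There are constants $C,\Lambda$ with the following property. For $p\ge0$, put $D_0=H(d+1)\binom{p+d}{d}$ and $\tau_p=\Lambda^{p+1}/(p+1)!$. For each layer $\ell$ and position $i$ there are $C$-Lipschitz maps
$$\phi_{\ell,i}:\mathbb R^{d_{emb}}\to[-1,1]^{D_0},\qquad F_{\ell,i}:\mathbb R^{d_{emb}}\times[-1,1]^{D_0}\to\mathbb R^{d_{emb}}$$
such that, on any inputs $x_1,\dots,x_i$, the output of layer $\ell$ at position $i$ is within $C\tau_p$ of
$$F_{\ell,i}\Big(x_i,\ \frac1i\sum_{j\le i}\phi_{\ell,j}(x_j)\Big).$$

Let $D=LD_0$. A *state* is a vector $\sigma=(\sigma^1,\dots,\sigma^L)\in[-1,1]^D$. To process token $a$ at position $i$ in state $\sigma$, set $z^0=E[a]$ and compute, for $\ell=1,\dots,L$,
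$$\psi^\ell=\phi_{\ell,i}(z^{\ell-1}),\qquad z^\ell=F_{\ell,i}\Big(z^{\ell-1},\ \frac{(i-1)\sigma^\ell+\psi^\ell}{i}\Big).\tag{1}$$
Write $\psi(i,a,\sigma)=(\psi^1,\dots,\psi^L)$ and $\mathrm{out}(i,a,\sigma)=z^LU$.

The coordinates $\psi^\ell$ depend only on $\sigma^1,\dots,\sigma^{\ell-1}$. An error in the state is therefore amplified once per layer, however long the string is.

**Lemma 4.4 (Stability).** Suppose a string $a_1\dots a_m$ and states $\sigma_0,\dots,\sigma_{m-1}$ satisfy
$$\Big\|\sigma_i-\frac1i\sum_{j\le i}\psi(j,a_j,\sigma_{j-1})\Big\|\le\rho\qquad(1\le i<m).\tag{2}$$
Then $\|\mathrm{out}(m,a_m,\sigma_{m-1})-\mathcal M(a_1\dots a_m)\|\le C(\rho+\tau_p)$.

#### Rounding in Blocks

Rounding after every token would require a grid finer than $1/n$, because one token moves the state by only $O(1/i)$. We round once per block instead, and let the blocks grow geometrically.

Let $\eta\le1/16$ be the reciprocal of an integer. Put $n_0=0$ and $n_{b+1}=n_b+m_b$, where $m_b$ is the largest power of two not exceeding $\max\{1,\eta n_b\}$. Let $[\,\cdot\,]_\delta$ round each coordinate toward zero to a multiple of $\delta$.

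The rounded machine starts in state $S_0=0$. It processes the block $I_b=(n_b,n_{b+1}]$ on a complete binary tree with $m_b$ leaves:

- Leaf $i$ holds a deterministically computed point of $\eta\mathbb Z^D\cap[-1,1]^D$ within $2\eta$ of $\psi(i,a_i,S_b)$.
- A node at height $g\ge1$ whose children hold $Z'$ and $Z''$ holds $[(Z'+Z'')/2]_{\eta/g^2}$.
- If the root holds $Z_b$, the next state is
$$S_{b+1}=\Big[\frac{n_bS_b+m_bZ_b}{n_{b+1}}\Big]_{\eta^2}.\tag{3}$$

On a string of length $m\in I_b$, the machine outputs a deterministically computed $\eta$-approximation of $\mathrm{out}(m,a_m,S_b)$.

**Lemma 4.5 (Rounding error).** On every string, the states defined by $\sigma_i=S_b$ for $n_b\le i<n_{b+1}$ satisfy (2) with $\rho=9\eta$.

#### Searching the Rounded Machine

**Lemma 4.6 (Exact search).** Algorithm 1 computes exactly the set of outputs of the rounded machine on the strings $s+t+q$ with $|t|\le n_{free}$. It takes time $\widetilde O(nV)(D/\eta)^{O(D)}$.

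*Proof of Theorem 4.1.* Take the least $p$ with $\tau_p\le\eta$. By Lemmas 4.4 and 4.5, the rounded machine is within $C\eta$ of $\mathcal M$ on every string. Choose $\eta=\Theta(\varepsilon)$ with $C\eta\le\varepsilon/2$. Lemma 4.6 then gives the Hausdorff bound, and the claims about verdicts follow from Section 3.

By Stirling's formula, $p=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Since $D=O((p+1)^d)$, we get $D\log(D/\eta)=O(\kappa(\varepsilon))$, which is the time bound. ∎

### 4.3 Single-Layer Models

With one layer, the only relevant query vectors are known in advance, so no moments are needed. We combine the same tree with the multiplicative rounding that is standard for sums of ratios [14].

**Proposition 4.7.** Let $L=1$. Let $A\ge1$ bound the absolute values of all attention scores and of all entries of each head's unembedded value vectors. For free strings of one given length, the margin can be computed to within $\varepsilon$ using
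$$n\cdot\mathrm{poly}(V,d_{emb},d_{mlp})\cdot(HA/\varepsilon)^{O(H)}$$
arithmetic operations and evaluations of elementary functions. The constants here are absolute. Covering all lengths costs a further factor of $n_{free}+1$.

Thus, in the setting of [1] with a fixed number of heads, the cost is polynomial in the model dimensions, the weight bound and $1/\varepsilon$.

## 5 Overwhelming Under Permutations

Let $x$ be a string of length $n_{free}\ge1$ with $\nu$ distinct tokens. Let $\mathcal Y_x$ be the set of vectors $\mathcal M(s+t+q)$ as $t$ ranges over the permutations of $x$.

**Theorem 5.1.** Fix a shape. A set within Hausdorff distance $\varepsilon/2$ of $\mathcal Y_x$ can be computed deterministically in time
$$\widetilde O(nV)\cdot2^{O(\kappa(\varepsilon/\nu)+\nu\log(\nu/\varepsilon))}.$$
For bounded $\nu$, the conclusions of Theorem 4.1 and Corollary 4.2 therefore hold for $\mathcal Y_x$.

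We add the token frequencies to the state and discard final states whose frequencies are wrong. A surviving string may have slightly incorrect counts, and the next lemma lets us repair it. Related estimates appear in [11, 12]. Both proofs are in Appendix B.

**Lemma 5.2.** If two strings of length $n$ have the same last token and differ in at most $\delta n$ positions, their logits differ by at most $C\sqrt\delta$.

## 6 Lower Bounds

ETH states that, for some $\delta>0$, 3-SAT on $m$ variables has no $O(2^{\delta m})$-time algorithm.

**Theorem 6.1.** Assume ETH. Fix $L\ge2$, an even $d\ge2$, and the RoPE frequencies. There are a shape with these parameters and a constant $c>0$ such that no algorithm distinguishes $\mathrm{mar}(\mathcal Y)>\varepsilon$ from $\mathrm{mar}(\mathcal Y)<-\varepsilon$ in time $(nV)^{O(1)}2^{c\kappa(\varepsilon)}$.

As in Theorem 4.1, the vocabulary is part of the input.

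The idea is that, at accuracy $\varepsilon=2^{-\Theta(r\log r)}$, a head with bounded weights can distinguish $r^d$ keys and read about $r\log r$ bits at each. It can therefore check $\Theta(r^{d+1}\log r)=\Theta(\kappa(\varepsilon))$ constraints at once. A second layer detects whether any check failed.

Permutations are harder when the vocabulary can grow.

**Proposition 6.2.** There is a three-layer shape for which distinguishing $\mathrm{mar}(\mathcal Y_x)>\varepsilon$ from $\mathrm{mar}(\mathcal Y_x)<-\varepsilon$ is coNP-hard with $\varepsilon=n^{-O(1)}$.

At that accuracy, Theorem 4.1 solves the unrestricted problem in quasi-polynomial time. Both lower bounds are proved in Appendix C.

## 7 Conclusion and Further Work

For every fixed shape, overwhelming can be proved or refuted in time near-linear in the context length and quasi-polynomial in the inverse margin. Under ETH, the exponent of the quasi-polynomial is optimal from depth two onward.

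Our lower bound uses a growing vocabulary, and we do not know whether it holds for one fixed model. We also do not decide instances of margin exactly zero. For practical use, the main question is whether trained models admit much smaller states than the moment vectors used here.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.3

Before its gain and bias are applied, layer normalization has Euclidean norm at most $\sqrt{d_{emb}}$ and Jacobian norm at most $\epsilon_0^{-1/2}$. The matrices $\Theta_i$ are orthogonal. So the vectors $u,k,v$ of any head are globally Lipschitz functions of $x$, bounded in maximum norm by some $R\ge1$, uniformly in $i$. Put $\Lambda=dR^2$, so that $|\langle u,k\rangle|\le\Lambda$.

Let $\hat v=(1,v/R)$, with coordinates indexed by $l=0,\dots,d$. For each head, each $l$, and each $\alpha\in\mathbb N^d$ with $|\alpha|\le p$, give $\phi_{\ell,i}(x)$ the coordinate
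$$\big(k/(2R)\big)^\alpha\,\hat v_l\in[-1,1].$$
On $\|k\|\le R$, the monomial has Lipschitz constant at most $|\alpha|2^{-|\alpha|}/R\le1$. Hence $\phi_{\ell,i}$ is Lipschitz uniformly in $p$.

For $\mu\in[-1,1]^{D_0}$, use the coordinates belonging to one head to define
$$N_l(u,\mu)=\sum_{|\alpha|\le p}\frac{(2Ru)^\alpha}{\alpha!}\,\mu_{\alpha,l}.$$
For $\|u\|\le R$, the absolute values of the coefficients sum to at most $e^{2\Lambda}$. Each partial derivative in $u$ is at most $2Re^{2\Lambda}$ in absolute value. So $N_l$ is bounded and Lipschitz uniformly in $p$, and the same is true of
$$\frac{R\,(N_1,\dots,N_d)}{\max\{N_0,e^{-\Lambda}\}}.\tag{4}$$
Define $F_{\ell,i}(x,\mu)$ as $x+\mathrm{MLP}_\ell(\mathrm{LN}_\ell(x))$ plus the concatenation of (4) over the heads. It is Lipschitz uniformly in $p$ and $i$.

Now let $\mu=\frac1i\sum_{j\le i}\phi_{\ell,j}(x_j)$. By the multinomial theorem,
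$$N_l(u_i,\mu)=\frac1i\sum_{j\le i}\ \sum_{r=0}^p\frac{\langle u_i,k_j\rangle^r}{r!}\,\hat v_{j,l}.$$
By Taylor's theorem, this is within $e^\Lambda\tau_p$ of $N_l^*=\frac1i\sum_{j\le i}e^{\langle u_i,k_j\rangle}\hat v_{j,l}$. Since $N_0^*\ge e^{-\Lambda}$, expression (4) evaluated at $N^*$ is the exact output of the head. Finally, (4) is a Lipschitz function of $N$ on bounded sets, so the error is at most $C\tau_p$. ∎

Letting $p\to\infty$ gives a consequence that we use later. If two input sequences to a layer differ by $\Delta_j$ in norm at position $j$, then the outputs at position $i$ differ by at most
$$C\Big(\Delta_i+\frac1i\sum_{j\le i}\Delta_j\Big).\tag{5}$$

### A.2 Proof of Lemma 4.4

Let $z_i^\ell$ be the vectors computed by (1) on $(i,a_i,\sigma_{i-1})$, and let $x_i^\ell$ be the true hidden states. Put $\delta_\ell=\max_{i\le m}\|z_i^\ell-x_i^\ell\|$, so that $\delta_0=0$.

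By (2) at index $i-1$, the second argument of $F_{\ell,i}$ in (1) is within $\rho$ of $\frac1i\sum_{j\le i}\phi_{\ell,j}(z_j^{\ell-1})$. For $i=1$ the two are equal. This average is in turn within $C\delta_{\ell-1}$ of $\frac1i\sum_{j\le i}\phi_{\ell,j}(x_j^{\ell-1})$. Lemma 4.3 therefore gives
$$\delta_\ell\le C'(\delta_{\ell-1}+\rho+\tau_p).$$
Iterating $L$ times gives $\delta_L=O(\rho+\tau_p)$. The unembedding multiplies the error by at most $Bd_{emb}$. ∎

### A.3 Proof of Lemma 4.5

The choice of $m_b$ gives $m_b-1\le\eta n_b<2m_b$. In particular, $n_{b+1}\le3m_b/\eta$.

For $j\in I_b$, write $\psi_j=\psi(j,a_j,S_b)=\psi(j,a_j,\sigma_{j-1})$. Averaging does not increase errors, so
$$\Big\|Z_b-\frac1{m_b}\sum_{j\in I_b}\psi_j\Big\|\le2\eta+\sum_{g\ge1}\frac\eta{g^2}<4\eta.$$
Together with (3), this gives
$$\Big\|n_{b+1}S_{b+1}-n_bS_b-\sum_{j\in I_b}\psi_j\Big\|\le4\eta m_b+\eta^2n_{b+1}\le7\eta m_b.$$
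Summing over blocks yields $\|n_bS_b-\sum_{j\le n_b}\psi_j\|\le7\eta n_b$.

If $n_b\le i<n_{b+1}$, then $i-n_b\le\eta n_b$. All states and all $\psi_j$ lie in $[-1,1]^D$, so
$$\Big\|iS_b-\sum_{j\le i}\psi_j\Big\|\le7\eta n_b+2(i-n_b)\le9\eta i.\qquad∎$$

### A.4 Proof of Lemma 4.6

*Correctness.* Once $S_b$ is fixed, the value of a leaf depends only on its position and token. Sibling subtrees use disjoint positions, so every pair of their attainable values is attained simultaneously. By induction on the height, each list is exactly the set of attainable values of its node.

By induction on $b$, the set $\mathcal S_b$ then consists exactly of the states reached on $A_1\times\dots\times A_{n_b}$. If $i\in I_b$ and $n_{fix}<i\le n$, then $n_b<i$, so every such prefix extends to a string $s+t+q$ of length $i$. The output on that string depends only on $(i,q,S_b)$. Step 3 therefore lists exactly the outputs.

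*Time.* Evaluating (1) takes $\mathrm{poly}(D)$ elementary operations, and all denominators and radicands are bounded away from zero. To reach accuracy $\eta$, it suffices to use $\mathrm{poly}(D,\log(1/\eta),\log n)$ bits and as much time.

We have $|\mathcal S_b|\le(3/\eta^2)^D$. For one state, the leaves of block $b$ need at most $m_bV$ evaluations. There are $m_b2^{-g}$ nodes at height $g$, and each examines at most $(3g^2/\eta)^{2D}$ pairs. The total number of pairs is at most
$$m_b(3/\eta)^{2D}\sum_{g\ge1}g^{4D}2^{-g}=m_b(D/\eta)^{O(D)}.$$
The processed blocks have total length less than $n$. Step 3 produces at most $n(3/\eta^2)^D$ vectors of length $V$, and Step 4 scans them. The time bound follows. ∎

### A.5 Proof of Proposition 4.7

Fix the length $n$ and tokens $o\ne a$. The residual and MLP terms depend only on $q$, so
$$\mathcal M_o-\mathcal M_a=c_{o,a}+\sum_{h=1}^H\frac{\sum_jw_{hj}r_{hj}}{\sum_jw_{hj}}.$$
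Here $w_{hj}\in[e^{-A},e^A]$ and $r_{hj}\in[-2A,2A]$ depend on the input only through its $j$-th token. Add $3A$ to every $r_{hj}$ and adjust $c_{o,a}$. The gap is now a function of $2H$ sums of positive terms, and the logarithm of every term lies in $[-3A,3A]$.

Form these sums on a binary tree with $\lceil n/2^g\rceil$ nodes at height $g$. Round their logarithms to multiples of $\eta$ at the leaves and of $\eta/g^2$ at height $g$. Adding positive numbers does not increase the largest error in their logarithms, so the error at the root is below $3\eta$.

Take $\eta=\varepsilon/(60HA)$. Each ratio is at most $5A$, so it is computed to within $5A(e^{6\eta}-1)\le\varepsilon/H$.

A node at height $g$ has $O(A(g+1)^2/\eta)^{2H}$ possible values. Enumerating them as in A.4 gives $\min_t(\mathcal M_o-\mathcal M_a)$ to within $\varepsilon$. Repeat this for all pairs $(o,a)$, and use $\mathrm{mar}=\max_o\min_{a\ne o}\min_t(\mathcal M_o-\mathcal M_a)$. To cover all lengths, also take the innermost minimum over the length. ∎

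## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.2

Let $\Delta_i^\ell$ be the distance between the two hidden states at position $i$ after layer $\ell$. Then $\|\Delta^0\|_2\le2B\sqrt{\delta n}$ and $\Delta_n^0=0$.

Hardy's inequality states that $\sum_i(\frac1i\sum_{j\le i}\Delta_j)^2\le4\sum_i\Delta_i^2$. With (5), it gives $\|\Delta^\ell\|_2\le3C\|\Delta^{\ell-1}\|_2$. By (5) and Cauchy–Schwarz,
$$\Delta_n^\ell\le C\big(\Delta_n^{\ell-1}+\|\Delta^{\ell-1}\|_2/\sqrt n\big).$$
Induction on $\ell$ gives $\Delta_n^L=O(\sqrt\delta)$, and the unembedding costs a constant factor. ∎

### B.2 Proof of Theorem 5.1

For $i>n_{fix}$, let $A_i$ be the set of tokens of $x$. Append $\nu$ counting coordinates to the state and to $\psi(i,a,\sigma)$. In $\psi$ they hold the indicator vector of $a$ at free positions, and zero at all other positions. They do not affect (1).

The proofs of Lemmas 4.5 and 4.6 apply with $D+\nu$ in place of $D$. Let $n\in I_b$, let $S^{\#}$ denote the counting coordinates of a state $S$, and let $\#t$ be the vector of token counts of $t$. Lemma 4.5 at $i=n-1$ shows that the state reached with free string $t$ satisfies
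$$\|(n-1)S_b^{\#}-\#t\|\le9\eta n.\tag{6}$$
In Step 3, use only $i=n$, and keep only the states with $\|(n-1)S^{\#}-\#x\|\le9\eta n$. As before, take the least $p$ with $\tau_p\le\eta$.

By (6), the state of every permutation of $x$ is kept. So every point of $\mathcal Y_x$ is within $C\eta$ of a listed vector.

Conversely, a kept state comes from some $t$ of length $n_{free}$ with $\|\#t-\#x\|\le18\eta n$. Replacing at most $9\nu\eta n$ surplus tokens turns $t$ into a permutation of $x$. By Lemma 5.2, the listed vector is within $C\eta+C\sqrt{\nu\eta}$ of $\mathcal Y_x$.

Taking $\eta=\Theta(\varepsilon^2/\nu)$ with a small enough constant gives the required accuracy. Then
$$(D+\nu)\log\frac{D+\nu}{\eta}=O\big(\kappa(\varepsilon/\nu)+\nu\log(\nu/\varepsilon)\big),$$
which gives the time bound. ∎

## Appendix C: Proofs for Section 6

### C.1 Conventions for Both Reductions

We use two standard devices. A scalar $z$ is stored as a pair of coordinates $(z,-z)$, called a *register*, as in [16]. Uniform attention to a flag on the first token computes $1/i$, as in [17].

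**Registers.** All hidden states have mean zero. We take $\gamma=\mathbf 1$ and $\beta=0$, so layer normalization multiplies the state at position $i$ by a scalar $\lambda_i>0$. All registers will be bounded by constants, so $\lambda_i\ge c$.

Every embedding has a register equal to $1$. It also has a padding register that makes $\mathrm{Var}(E[a])+\epsilon_0=K^2$ for one constant integer $K$. In the first layer $\lambda_i=1/K$, and the weights cancel this factor. Heads and MLPs write only to empty registers, so $\lambda_i\le1$ in every layer.

Each active head writes to a register in its own $d$ coordinates, and unused weights are zero. A sufficiently large constant $H$ provides all the registers we need. A head with zero query attends uniformly, whatever the frequencies are.

**From penalties to margins.** Each reduction constructs a *penalty* $P$, a fixed linear function of the last hidden state, with three properties:

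- $P=0$ on free strings that encode a solution.
- $P\ge8\varepsilon$ on all other free strings, where $\varepsilon$ is a power of two.
- At least one free string is of the second kind.

Give one token $o$ the logit $P$, and give all others the logit $4\varepsilon$. If there is no solution, the margin is at least $4\varepsilon$. If there is one, then $o$ loses by $4\varepsilon$ on it, and every other token loses by at least $4\varepsilon$ on a non-solution. The margin is then at most $-4\varepsilon$.

Only the embeddings will fail to be dyadic rationals. By (5), rounding them to $O(\log(1/\varepsilon))$ bits changes every logit by at most $\varepsilon$. The margin therefore keeps its sign and has magnitude at least $2\varepsilon$.

### C.2 Proof of Theorem 6.1

It suffices to treat $L=2$, since a layer with zero weights is the identity.

**The source problem.** In three-dimensional matching, we are given $T\subseteq[N]^3$. We must choose a triple $(i,y_i^1,y_i^2)\in T$ for each $i\in[N]$ so that both $y^1$ and $y^2$ are permutations of $[N]$.

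Under ETH, for some $\delta>0$ this problem has no $O(2^{\delta N})$-time algorithm. By sparsification [18], it is enough to reduce 3-SAT with $m$ clauses to an instance with $N=O(m)$. The classical reduction [19] does this when its gadgets are sized by occurrences:

- A variable with $w$ occurrences gets the triples $(\alpha_j,\beta_j,\tau_j^-)$ and $(\alpha_{j+1},\beta_j,\tau_j^+)$ for $j\in\mathbb Z_w$. Covering its $\alpha_j$ and $\beta_j$ leaves either all $\tau_j^+$ or all $\tau_j^-$ free.
- Each clause gets a new pair of elements, joined to the signed $\tau$ of each of its literal occurrences.
- Further pairs, joined to every $\tau$, make the three ground sets equal in size.

This gives $N\le6m$.

**Packing the constraints.** Pad the instance with new triples $(i,i,i)$ so that $N=r^dJ$, where $r\ge2$ and $J=\lceil r\log r\rceil$. This increases $N$ by at most a constant factor. Let $G=\{0,1/r,\dots,(r-1)/r\}^d$, and fix a bijection $y\mapsto(g(y),j(y))$ from $[N]$ to $G\times\{0,\dots,J-1\}$.

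For a sequence $y_1,\dots,y_N\in[N]$ and $g\in G$, put
$$c_g=\sum_{i:\,g(y_i)=g}2^{j(y_i)-J}-(1-2^{-J})\ \in\ 2^{-J}\mathbb Z.$$

**Lemma C.1.** If the sequence is a permutation, then every $c_g$ is zero. Otherwise,
$$\max_{u\in G}\Big|\sum_{g\in G}c_g\,e^{\langle u,g\rangle}\Big|\ge2^{-J}(3r^2)^{-rd}.$$

*Proof.* The first claim is immediate. Conversely, suppose every $c_g$ vanishes. Writing $2^J-1$ as a sum of nonnegative powers of two takes at least $J$ terms, and only the binary expansion uses exactly $J$. There are $r^dJ$ terms in all, so each $g$ uses the binary expansion and the sequence is a permutation. Hence a non-permutation has $\max_g|c_g|\ge2^{-J}$.

The matrix $(e^{\langle u,g\rangle})_{u,g}$ is the $d$-th tensor power of the Vandermonde matrix $W=(\xi_j^{\,i})_{0\le i,j<r}$, where $\xi_j=e^{j/r^2}\in[1,2]$. Row $j$ of $W^{-1}$ lists the coefficients of the polynomial $\prod_{l\ne j}(X-\xi_l)/(\xi_j-\xi_l)$. Since $|\xi_j-\xi_l|\ge r^{-2}$, their absolute values sum to at most $(3r^2)^{r}$. So the inverse of the tensor power has $\infty\to\infty$ norm at most $(3r^2)^{rd}$. ∎

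**The tokens.** Put $n_{free}=N+r^d$ and $n_{fix}=5(n_{free}+1)$. Each token has a *home* position in $[n]$, a flag $f$, keys $k^1,k^2\in\mathbb R^d$, scalar values $v^1,v^2$, and a query $u\in\mathbb R^d$. Data not specified below are zero.

- The string $s$ consists of $n_{fix}$ distinct tokens, each at its home. The first has $f=1$. For each $g\in G$, one of them has $k^1=k^2=g$ and $v^1=v^2=-(1-2^{-J})$.
- Each triple $(i,y^1,y^2)\in T$ gives a token with home $n_{fix}+i$. It has $k^h=g(y^h)$ and $v^h=2^{j(y^h)-J}$ for $h=1,2$.
- Each $u\in G$ gives a *probe* token with query $u$. The probes have the last $r^d$ free positions as their homes, one each.
- The token $q$ has home $n$.

The embedding stores $f$, $1/\mathrm{home}$, $v^h$, $k^h\Theta_{\mathrm{home}}^{-1}$ and $\sqrt d\,u\,\Theta_{\mathrm{home}}^{-1}$. For a token at its home, RoPE cancels these rotations. Both $n$ and $V$ are $r^{O(1)}$.

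**Layer 1.** Three uniform heads compute the prefix averages $\bar f_i,\bar v_i^1,\bar v_i^2$. For $h=1,2$, another head uses the stored query, the $h$-th stored key and the value $v^h$. Call its output $w_i^h$. Define the *errors*
$$z_i^0=\bar f_i-\frac1{\mathrm{home}(a_i)},\qquad z_i^h=w_i^h-\bar v_i^h\quad(h=1,2).$$
They are linear in the registers and lie in $[-2,2]$. The errors $z_i^1$ and $z_i^2$ vanish unless $a_i$ is a probe, because all other tokens have zero query. All three errors vanish on $s$.

**Layer 2.** Let $m\le n$ be the length of the input, and let $\lambda_i$ be the normalization factors of this layer. Every active head uses the value $\lambda_if_i$. One head is uniform, with output $A^0$ at position $m$.

For each $h\in\{0,1,2\}$, each $l\in\{1,2\}$ and each sign, one head has query $\pm\lambda_m\mathbf e_l$, read from the constant register, and keys $\lambda_iz_i^h\mathbf e_1/2$. Its scores are $\pm\omega_i$, where
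$$\omega_i=\frac{\lambda_m\lambda_iz_i^h}{2\sqrt d}\,\langle\mathbf e_l\Theta_m,\mathbf e_1\Theta_i\rangle\in[-1,1].$$
Call its output $A_{h,l}^\pm$. The squares of the inner products for $l=1$ and $l=2$ sum to one, so RoPE cannot hide an error from both.

For a large constant integer $\Gamma$, define
$$P=\Gamma\lambda_m\big(|z_m^0|+|\bar v_m^1|+|\bar v_m^2|\big)+\sum_{h,l}\big(2A^0-A_{h,l}^+-A_{h,l}^-\big).$$
The MLP of layer 2 computes the first term with six ReLUs.

**Inputs that repeat the flag.** Suppose the input contains $F\ge2$ flagged tokens. Then $z_m^0=F/m-1/n\ge F/(2m)$, while each head output lies in $[0,e^2F/m]$. For large enough $\Gamma$, we get $P\ge F/m\ge1/n$.

**Inputs with one flag.** Fix $h$ and $l$. Since $\omega_1=0$, we have $A^0=\lambda_1/m$ and $A_{h,l}^\pm=\lambda_1/\sum_ie^{\pm\omega_i}$. Put
$$\alpha=\frac1m\sum_i(\cosh\omega_i-1)\in[0,1],\qquad \zeta=\frac1m\sum_i\sinh\omega_i.$$
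At most $m-n_{fix}\le m/6$ of the $\omega_i$ are nonzero. Also, $\sinh^2\omega\le3(\cosh\omega-1)$ for $|\omega|\le1$. Cauchy–Schwarz therefore gives $\zeta^2\le\alpha/2$, so $(1+\alpha)^2-\zeta^2\ge(1+\alpha)(1+\alpha/2)$. It follows that
$$2A^0-A_{h,l}^+-A_{h,l}^-=\frac{\lambda_1}m\Big(2-\frac{2(1+\alpha)}{(1+\alpha)^2-\zeta^2}\Big)\ge\frac{\lambda_1\alpha}{2m}\ge\frac{\lambda_1\max_i\omega_i^2}{4n^2}.$$
Summing over $h$ and $l$ gives
$$P\ge c\Big(|\bar v_m^1|+|\bar v_m^2|+n^{-2}\max_{i,h}|z_i^h|^2\Big).\tag{7}$$

If some token is away from its home, then $|z_i^0|=|1/i-1/\mathrm{home}(a_i)|\ge n^{-2}$ at its position.

Otherwise $m=n$, and the free string lists one triple for each $i\in[N]$, followed by the probes. Let $c^1$ and $c^2$ be the coefficient vectors of the resulting sequences $y^1$ and $y^2$. There are three cases.

1. *The triples form a matching.* Then $c^1=c^2=0$. All errors and both $\bar v_n^h$ vanish, so $P=0$.
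2. *Some $\sum_gc_g^h$ is nonzero.* Then $|\bar v_n^h|\ge2^{-J}/n$.
3. *Both sums vanish, but some $y^h$ is not a permutation.* At the probe for $u$ we have $\bar v_i^h=0$. So $z_i^h$ equals $\sum_gc_g^he^{\langle u,g\rangle}$ divided by a number at most $ne^d$. By Lemma C.1, some probe has $|z_i^h|\ge2^{-J}(3r^2)^{-rd}/(ne^d)$.

**Conclusion.** By (7) and the bound for repeated flags, every free string that does not encode a matching has $P\ge8\varepsilon$, where $\varepsilon=2^{-\lceil Cr\log r\rceil}$. The empty string is one such string. So C.1 applies, and the reduction runs in polynomial time.

Finally, $\kappa(\varepsilon)=O(r^{d+1}\log r)=O(N)$. An algorithm running in time $(nV)^{O(1)}2^{c\kappa(\varepsilon)}$ would solve three-dimensional matching in time $N^{O(1)}2^{O(cN)}$. For small enough $c$, this contradicts ETH. ∎

### C.3 Proof of Proposition 6.2

In 3-Partition we are given integers $w_1,\dots,w_{3m}\in[1,T]$ with sum $mT$. We ask whether they split into $m$ triples, each of sum $T$. This is NP-complete even for $T=m^{O(1)}$ [19].

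Each token carries a flag, a value, a label and a gate, which are zero unless specified. The string $s$ is one token with flag $1$ and gate $1$. The token $q$ has gate $1$. The string $x$ consists of:

- $3m$ number tokens, with values $w_j/T-1/3$ and gate $1$;
- $m$ probes, with labels $1/(4j+1)$ for $j=1,\dots,m$.

Thus $n=4m+2$.

In layer 1, uniform heads compute $1/i$ and the prefix average $\bar v_i$ of the values. The two errors $1/i-\mathrm{label}$ and $\bar v_i$ lie in $[-1,1]$. The MLP of layer 2 computes $\lambda_i$ times the sum, over both errors $z$, of
$$\mathrm{ReLU}(z-\mathrm{gate})+\mathrm{ReLU}(-z-\mathrm{gate}).$$
This expression equals $|z|$ at probes and zero elsewhere. In layer 3, a uniform head averages these nonnegative numbers, each multiplied by its normalization factor. Let $P$ be its output at position $n$.

Then $P=0$ exactly when, for every $j$, the $j$-th probe is at position $4j+1$ and the values before it sum to zero. Such permutations are precisely the encodings of 3-partitions.

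On every other permutation, some probe has an error of magnitude at least $\min\{n^{-2},1/(3Tn)\}$, so $P\ge c/(Tn^3)$. Any permutation that begins with a probe is of this kind. Hence C.1 applies with $\varepsilon=n^{-O(1)}$, and the margin is positive exactly when no 3-partition exists. ∎
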